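\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\mT}{\boldsymbol{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Non-Hermitian Time-Limited Toeplitz Operators]{Non-Hermitian Time-Limited Toeplitz Operators on $\Z^d$: Window Shape and the Amoeba Law for Generic Confined Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Szeg\H{o}'s theorem gives the eigenvalue distribution of Hermitian time-limited Toeplitz operators in any dimension. For non-Hermitian operators, the Schmidt--Spitzer--Hirschman theorem covers one dimension, and Wang, Song, and Wang have conjectured an extension to $\Z^d$, the amoeba law. We prove this law for every $d\ge2$ on convex windows whose normals are almost everywhere rationally independent, such as balls. The result holds for almost every exponentially decaying impulse response that satisfies a confinement condition. This condition holds near each finite impulse response whose support surrounds the origin. The matrices are exactly Toeplitz, and the symbol does not change as the window grows. In the plane, for almost every confined symbol whose amoeba spectrum has positive area, the law holds on a convex window if and only if its boundary contains no segment of rational slope. In particular, it holds on discs and fails on squares. For a prescribed symbol, our convergence result remains conditional on an integrability assumption and an exponential bound for the inverse.
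\end{abstract}

\maketitle

\section{Introduction}

We begin by recalling how the spectrum of a linear system changes when its input and output are restricted to a finite window.

\subsection{Spectral analysis of multidimensional systems}

A linear, time-invariant system on the group $\Z^d$ convolves its input with an impulse response $f[x]$. Its frequency response, or \emph{symbol}, is
\[
f(\theta)=\sum_{x\in\Z^d}f[x]e^{i\theta\cdot x},\qquad \theta\in\T^d=(\R/2\pi\Z)^d .
\]
When the symbol is continuous, its range is the spectrum of the system. Restricting the input and output to a finite set $\A\subset\Z^d$ gives the \emph{time-limited Toeplitz operator}
\[
\mT_{\A}(f)=\big(f[x-y]\big)_{x,y\in\A}.
\]
We use the windows $\A_N=N\Omega\cap\Z^d$, where $\Omega$ is a compact convex set with nonempty interior, and write $\mT_N=\mT_{\A_N}$. Cubes give the usual multilevel Toeplitz matrices.

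\subsection{The effects of time-limiting}

Zhu and Wakin~\cite{ZW} ask how the eigenvalues of such operators behave as the window exhausts the group. For real symbols, Szeg\H{o}'s theorem says that they are distributed like the values of $f$~\cite{GS}. For complex symbols, the Avram--Parter theorem says the same about the singular values and $|f|$. The shape of $\Omega$ plays no role in either result. Neither result describes the eigenvalues when $f$ is complex.

\subsubsection{Exponential weighting}

Suppose that $|f[x]|\le Ce^{-\rho\|x\|_1}$. For $\mu\in\R^d$ with $\|\mu\|_\infty<\rho$, let $f_\mu(\theta)=f(\theta-i\mu)$, whose impulse response is $e^{\mu\cdot x}f[x]$. Then
\begin{equation}\label{eq:gauge}
\mT_N(f_\mu)=\boldsymbol D\,\mT_N(f)\,\boldsymbol D^{-1},\qquad \boldsymbol D=\operatorname{diag}(e^{\mu\cdot x})_{x\in\A_N}.
\end{equation}
Thus many symbols with different ranges produce the same eigenvalues. Define
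\begin{equation}\label{eq:Phi}
R_g(\mu)=\int_{\T^d}\log|g_\mu|,\qquad
\Phi_f(\lambda)=\inf_{\|\mu\|_\infty<\rho}R_{f-\lambda}(\mu),
\end{equation}
where integrals use the normalized Haar measure. The \emph{Ronkin function} $R_g$ is finite and convex for $g\not\equiv0$; see~\cite{PR}. The Avram--Parter theorem and~\eqref{eq:gauge} show that $\Phi_f(\lambda)$ is an asymptotic upper bound for $|\A_N|^{-1}\log|\det\mT_N(f-\lambda)|$. The problem is to decide whether
\begin{equation}\label{eq:law}
\lim_{N\to\infty}\frac1{|\A_N|}\log|\det\mT_N(f-\lambda)|=\Phi_f(\lambda).
\end{equation}
If this holds for almost every $\lambda\in\C$, then the normalized eigenvalue counting measures converge weakly to $\frac1{2\pi}\Delta\Phi_f$. For finite impulse response (FIR) systems with $d=1$, this is the theorem of Schmidt and Spitzer~\cite{SS} and Hirschman~\cite{Hi}.

\subsubsection{The amoeba law}

Wang, Song, and Wang~\cite{WSW} proposed~\eqref{eq:law}, on heuristic and numerical grounds, for windows of generic shape in every dimension. Because the set of $\mu$ for which $(f-\lambda)_\mu$ has a zero is known as an amoeba, we call $\frac1{2\pi}\Delta\Phi_f$ the \emph{amoeba law}.

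The difficulty is located on the \emph{amoeba spectrum} $\Sigma(f)$. This is the set of $\lambda$ for which there is no $\mu$ such that $(f-\lambda)_\mu$ is zero-free with all winding numbers equal to zero. Off $\Sigma(f)$, the function $\Phi_f$ is harmonic. For FIR systems with $d=1$, the set $\Sigma(f)$ has zero area. For $d\ge2$ it can have positive area, and one then needs lower bounds for determinants whose symbols are complex and have zeros.

Physical arguments indicate that straight edges can change the spectrum~\cite{ZYF,XXH}, and the correct higher-dimensional theory is still under discussion~\cite{PIBB,XHY}. Sirker~\cite{Si} relates winding numbers along lines to small singular values on rectangles. Gu et al.~\cite{GFHW} study the effect of long-range tails on the amoeba law. Rigorous limits are known for Toeplitz matrices perturbed by unstructured noise~\cite{BPZ,SV}, but such noise destroys the Toeplitz structure and leads to a different law. We are not aware of an earlier proof of the amoeba law for a generic class of Toeplitz operators with $d\ge2$.

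\subsection{Contribution and paper organization}

Section~\ref{sec:prelim} introduces a winding function for each direction. Section~\ref{sec:det} treats an individual analytic symbol $g$ with $1/g\in L_1$, and shows how the winding functions normal to $\partial\Omega$ control its small singular values and its determinants (Theorem~\ref{thm:det}). Section~\ref{sec:eig} proves the amoeba law for almost every confined symbol on convex windows with rationally independent normals (Theorem~\ref{thm:main}). It also identifies the planar convex windows on which the law holds, for almost every confined symbol whose amoeba spectrum has positive area (Theorem~\ref{thm:plane}). The case of a prescribed FIR system is not settled here, and we return to it in Section~\ref{sec:questions}. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $\|\cdot\|$ is the $\ell_2$ norm. Positive constants $c,C$ do not depend on $N$, and $C_d$ depends only on $d$. For a sequence $u$, we write $\widehat u(\theta)=\sum_xu(x)e^{i\theta\cdot x}$, and $g\star u$ denotes the convolution of $u$ with the impulse response of $g$. A symbol is \emph{analytic} if its impulse response decays exponentially.

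\subsection{Windows}

A unit vector is \emph{rational} if it is proportional to an integer vector, and \emph{independent} if its coordinates are linearly independent over $\mathbb Q$. Almost every point of $\partial\Omega$ has a unique outer normal. We call $\Omega$ \emph{irrational} if this normal is independent almost everywhere. Examples include all $C^2$ bodies of positive curvature and almost every rotation of any convex body. In the plane, $\Omega$ is irrational exactly when $\partial\Omega$ contains no segment with a rational normal.

Let $\varrho_N$ be the signed distance to $N\partial\Omega$, positive inside, and put $\omega_N=1+|\varrho_N|$. By convexity, for $L,R\ge1$, $k\ge0$, and any ball $B$ of radius $R$,
\begin{equation}\label{eq:count}
\begin{aligned}
\#\{x\in\Z^d\cap B:\ \omega_N(x)\le L\}&\le C_dL(R+L)^{d-1},\\
\#\{x\in\Z^d:\ k\le|\varrho_N(x)|<k+1\}&\le C(N+k)^{d-1}.
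\end{aligned}
\end{equation}

\subsection{Winding functions}

For a unit vector $\nu$, let $\calE_\nu$ denote averaging over the closure of the line $\R\nu$ in $\T^d$. This operator retains the Fourier coefficients with $\nu\cdot x=0$. For analytic $g$ with $1/g\in L_1(\T^d)$, define the \emph{winding function}
\[
w_\nu(g)=\calE_\nu\,\Im(\partial_\nu g/g).
\]
When $\nu$ is independent, $w_\nu(g)$ is a constant. When $\nu$ is the coordinate vector $e_1$, it is the winding number of $g(\cdot,\theta_2,\dots,\theta_d)$, which may vary with the remaining frequencies.

\begin{lem}\label{lem:diff}
Let $g$ be analytic with $1/g\in L_1$. Then $s^{-1}\log|g_{s\nu}/g|\to\Im(\partial_\nu g/g)$ in $L_1$ as $s\downarrow0$. In particular, $R_g$ is differentiable at $0$, and $\int w_\nu(g)=\nu\cdot\nabla R_g(0)$.
\end{lem}

At a minimizer of the Ronkin function, every winding function therefore has mean zero. In independent directions this forces it to vanish, while in rational directions it need not vanish.

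\subsection{Singular values}

Let $\sigma_\ell$ denote the singular values of $\mT_N(g)$, and let $n_N(\eta)=\#\{\ell:\sigma_\ell\le\eta\}$.

\begin{lem}\label{lem:bulk}
Let $g$ be analytic. For each fixed $\eta>0$,
\begin{equation}\label{eq:AP}
\frac1{|\A_N|}\sum_\ell\log\max(\sigma_\ell,\eta)\longrightarrow\int\log\max(|g|,\eta).
\end{equation}
If $1/g\in L_1$, then also $|\A_N|^{-1}\sum_\ell\log\max(\sigma_\ell,N^{-2d})\to\int\log|g|$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Determinants of Time-Limited Toeplitz Operators}\label{sec:det}

\subsection{Szeg\H{o}'s theorem for complex symbols with zeros}

\begin{thm}\label{thm:det}
Let $g$ be analytic with $1/g\in L_1(\T^d)$, and let $\Omega$ be a convex body.
\begin{enumerate}
\item[(a)] Suppose that $w_\nu(g)=0$ for the outer normal $\nu$ at almost every point of $\partial\Omega$. Then
\begin{equation}\label{eq:few}
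n_N(N^{-2d})=o(N^{d-1}).
\end{equation}
If in addition $\sigma_{\min}(\mT_N(g))\ge e^{-CN}$ for some $C$ and all large $N$, then
\[
\lim_{N\to\infty}\frac1{|\A_N|}\log|\det\mT_N(g)|=\int\log|g|.
\]
\item[(b)] Suppose that $\Omega$ has a $(d-1)$-dimensional face with a rational normal $\nu$, and that $w_\nu(g)$ is not almost everywhere zero. Then $n_N(e^{-cN})\ge cN^{d-1}$ for some $c>0$ and all large $N$, and
\[
\limsup_{N\to\infty}\frac1{|\A_N|}\log|\det\mT_N(g)|<\int\log|g|.
\]
\end{enumerate}
\end{thm}

Appendix~\ref{app:det} contains the proof. Part (a) passes to a half-space and applies a version of Coburn's lemma for ordered groups; compare~\cite{HL,CDSS}. The passage to the limit is in the spirit of L\"uck's approximation theorem~\cite{Lu}. Part (b) builds on the edge modes discussed in~\cite{ZYF,Si}. We localize them with discrete prolate spheroidal sequences (DPSSs), whose exponential concentration is strong enough to change the leading term of the determinant.

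\subsection{Application: Subspace approximation and entropy gain}

The time-limited shifts of a pulse, combined with coefficients of energy at most one, form the image of the unit ball under $\mT_N(g)$~\cite{ZW}. The smallest dimension of a subspace that approximates this family to accuracy $\eta$ is $|\A_N|-n_N(\eta)$. In case (a), only $o(N^{d-1})$ degrees of freedom are lost at accuracy $N^{-2d}$. In case (b), at least $cN^{d-1}$ are lost even at accuracy $e^{-cN}$.

Applying $\mT_N(g)$ to a complex random vector adds $2\log|\det\mT_N(g)|$ to its differential entropy. Shannon's formula~\cite{Sh} predicts a gain of $\int\log|g|^2$ per sample. In case (b), the gain stays below this value by a fixed amount, although the boundary contains a vanishing fraction of the samples.

\section{Eigenvalues of Time-Limited Toeplitz Operators}\label{sec:eig}

To give a meaning to ``almost every symbol,'' fix $\rho,\epsilon>0$ and any $f_0$ with $|f_0[x]|\le Ce^{-\rho\|x\|_1}$. We sample the ball around $f_0$ by setting
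\begin{equation}\label{eq:model}
f[x]=f_0[x]+\epsilon e^{-\rho\|x\|_1}\xi_x,
\end{equation}
where the $\xi_x$ are independent and uniform on the complex unit disc. The symbol is drawn once and is used for every $N$.

We say that $f$ is \emph{confined} if the infimum in~\eqref{eq:Phi} is attained for every $\lambda$. This holds near every FIR system whose support surrounds the origin.

\begin{prop}\label{prop:confined}
Suppose that $f_0[\cdot]$ has finite support and that $0$ is an interior point of the convex hull of this support. For every sufficiently large $\rho$ there is an $\epsilon_0>0$ such that all symbols~\eqref{eq:model} with $\epsilon\le\epsilon_0$ are confined. Moreover, $\Phi_f\to\Phi_{f_0}$ locally uniformly as $\epsilon\to0$.
\end{prop}

The next bound is non-asymptotic and holds for windows of any shape.

\begin{prop}\label{prop:smin}
Let $f$ be given by~\eqref{eq:model}, and let $\A$ be a nonempty subset of a translate of $\{0,\dots,n\}^d$. For all $\lambda\in\C$ and $t>0$,
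\[
\mathrm P\big(\sigma_{\min}(\mT_{\A}(f-\lambda))\le t\big)\le 6\epsilon^{-1}(2n+1)^d\,|\A|\,(4e^{\rho})^{dn}\,t .
\]
\end{prop}

Both propositions are proved in Appendix~\ref{app:props}.

\subsection{Eigenvalue distribution on irrational windows}

\begin{thm}\label{thm:main}
Let $d\ge2$ and let $\Omega$ be an irrational convex body. For almost every symbol~\eqref{eq:model}, the limit~\eqref{eq:law} holds at almost every $\lambda$ for which the infimum in~\eqref{eq:Phi} is attained. If such an $f$ is confined, then $\frac1{2\pi}\Delta\Phi_f$ is a probability measure, and
\[
\lim_{N\to\infty}\frac1{|\A_N|}\sum_\ell\vartheta\big(\lambda_\ell(\mT_N(f))\big)=\frac1{2\pi}\int_\C\vartheta\,\Delta\Phi_f
\]
for every continuous $\vartheta:\C\to\C$. Eigenvalues are counted with algebraic multiplicity.
\end{thm}

The proof is in Appendix~\ref{app:main}. Note that the limit does not depend on which irrational window is chosen.

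\subsection{Eigenvalue distribution on planar windows}

In two dimensions, the assumption on the window is also necessary.

\begin{thm}\label{thm:plane}
Let $d=2$, and let $\Omega$ be a convex body whose boundary contains a segment with a rational normal. For almost every symbol~\eqref{eq:model},
\[
\limsup_{N\to\infty}\frac1{|\A_N|}\log|\det\mT_N(f-\lambda)|<\Phi_f(\lambda)
\]
at almost every $\lambda\in\Sigma(f)$ for which the infimum in~\eqref{eq:Phi} is attained. If such an $f$ is confined and $\Sigma(f)$ has positive area, then no subsequence of the eigenvalue distributions converges to the amoeba law.
\end{thm}

The proof is in Appendix~\ref{app:plane}. Together, the two theorems give a dichotomy for each planar convex window and almost every confined symbol whose amoeba spectrum has positive area: the amoeba law holds if and only if the window is irrational.

\subsection{Application: The five-point filter}

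Take $f_0=\cos\theta_1+i\cos\theta_2$ and $|\lambda|\le\frac12$. The function $R=R_{f_0-\lambda}$ is convex and even in each coordinate, so $R(\mu)\ge\max\{R(\mu_1,0),R(0,\mu_2)\}$. Let $\gamma$ be the Green function of $\C\setminus[-1,1]$ with pole at infinity. Jensen's formula gives
\[
R(\mu_1,0)=-\log2+\int\max\{|\mu_1|,\gamma(\lambda-i\cos\theta_2)\}.
\]
Since $\gamma(\lambda-i\cos\theta_2)$ is continuous and vanishes somewhere, $R(\mu_1,0)>R(0)$ for $\mu_1\ne0$. The same argument applies to $\mu_2$, so $0$ is the unique minimizer. The four zeros of $f_0-\lambda$ are nondegenerate.

For large $\rho$ and small $\epsilon$, all minimizers of $R_{f-\lambda}$ are therefore near $0$, where these zeros persist. A zero-free weighting with zero winding numbers would be a minimizer. Hence every symbol~\eqref{eq:model} is confined and has $\{|\lambda|\le\frac12\}\subset\Sigma(f)$.

Almost every such symbol obeys the amoeba law on the disc, and on a square rotated through a given angle with irrational tangent. The same symbol violates the law on the unrotated square. Thus the conclusion of Theorem~\ref{thm:main} is not produced by the random tail alone.

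\subsection{Questions}\label{sec:questions}

The tail in~\eqref{eq:model} is used to put the zeros in general position and to prove Proposition~\ref{prop:smin}. The second use is the main obstacle to treating a prescribed FIR system.

\begin{question}
For a scalar FIR symbol $f$, a convex $\Omega$, and almost every $\lambda$, is $\|\mT_N(f-\lambda)^{-1}\|\le e^{O(N)}$?
\end{question}

\begin{question}
In the setting of Theorem~\ref{thm:plane}, do the eigenvalue distributions converge, and how does the limit depend on the rational sides?
\end{question}

\appendix

\section{Proofs of Lemmas~\ref{lem:diff} and~\ref{lem:bulk}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Put $q_s=s^{-1}\log|g_{s\nu}/g|$ and $q=\Im(\partial_\nu g/g)$. Then $q_s\to q$ almost everywhere, and $q_s\le C/|g|$. Fatou's lemma, applied to both $\nu$ and $-\nu$, gives
\[
\limsup_{s\downarrow0}\frac{R_g(\pm s\nu)-R_g(0)}s\le\pm\int q .
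\]
By convexity the two quotients have a nonnegative sum, so $\int q_s\to\int q$. Scheff\'e's lemma for the nonnegative functions $C/|g|-q_s$ now gives convergence in $L_1$. The directional derivatives of $R_g$ at $0$ are linear in $\nu$, so this convex function is differentiable there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
If $x\in\A_N$ and $y\notin\A_N$, then
\begin{equation}\label{eq:cross}
\max\{\omega_N(x),\omega_N(y)\}\le1+|x-y|.
\end{equation}
Together with~\eqref{eq:count}, this gives $\sum_{x\in\A_N,\,y\notin\A_N}|g[y-x]|^2\le CN^{d-1}$. Removing the inner time-limiting projections in $\operatorname{tr}(\mT_N^*\mT_N)^k$ therefore changes it by $o(|\A_N|)$. Thus all moments of the $\sigma_\ell^2$ converge to those of $|g|^2$, and~\eqref{eq:AP} follows.

Let $K=\|1/g\|_{L_1}$, so that $\{|g|<t\}$ has measure at most $Kt$. Let $u_1,\dots,u_n$ be orthonormal right singular vectors with $\sigma_\ell\le\eta$, where $n=n_N(\eta)$. We have $\sum\|g\star u_\ell\|^2\le n\eta^2+CN^{d-1}$ and $\sum|\widehat u_\ell|^2\le|\A_N|$. Splitting $n=\int\sum|\widehat u_\ell|^2$ at $|g|=2\eta$ yields
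\[
n\le2K\eta|\A_N|+n/4+CN^{d-1}\eta^{-2}.
\]
By monotonicity, $n_N(\eta)\le C|\A_N|\max(\eta,N^{-1/3})$. The two sums in the lemma thus differ by
\[
\int_{N^{-2d}}^\eta n_N(t)\frac{dt}t\le C|\A_N|(\eta+N^{-1/3}\log N).
\]
Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{lem}\label{lem:half}
Let $g$ be analytic with $1/g\in L_1$ and $w_\nu(g)=0$. Suppose that
\[
\sum_x|u(x)|^2(1+|\nu\cdot x|)^{-4}<\infty,
\]
that $u$ is supported in $\{\nu\cdot x\le\beta\}$, and that $g\star u$ is supported in $\{\nu\cdot x\ge\beta+\delta\}$, where $\delta>0$. Then $u=0$.
\end{lem}

\begin{proof}
Define the Poisson semigroup
\[
\calP_sF(\theta)=\frac1\pi\int_\R F(\theta+t\nu)\frac{s\,dt}{s^2+t^2}.
\]
Its Fourier multiplier is $e^{-s|\nu\cdot x|}$, so $\calP_s\to\calE_\nu$ strongly in $L_1$ as $s\to\infty$. If $F\in L_2$ has Fourier coefficients supported in $\{\nu\cdot x\le\beta\}$, then
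\begin{equation}\label{eq:subh}
\log|F_{s\nu}|\le s\beta+\calP_s\log|F|\quad\text{a.e.}
\end{equation}
To see this for a trigonometric polynomial, note that $z\mapsto\log(\eta+|e^{-i\beta z}F(\theta+z\nu)|)$ is bounded and subharmonic in the lower half-plane. Hence $\log(\eta+e^{-s\beta}|F_{s\nu}|)\le\calP_s\log(\eta+|F|)$. Now pass to $L_2$ limits and let $\eta\downarrow0$. The value $-\infty$ is allowed in~\eqref{eq:subh}.

For $s>0$, the function $U_s=\sum_xu(x)e^{s\nu\cdot x}e^{i\theta\cdot x}$ belongs to $L_2$. For small $s$, the corresponding transform of $g\star u$ is $g_{s\nu}U_s$. Apply~\eqref{eq:subh} first to $g_{2s\nu}U_{2s}$ in the direction $-\nu$, and then to $U_s$ in the direction $\nu$. This gives
\begin{align*}
\log|g_{s\nu}U_s|&\le-s(\beta+\delta)+\calP_s\log|g_{2s\nu}U_{2s}|\\
&\le-s\delta+\calP_s\log|g_{2s\nu}|+\calP_{2s}\log|U_s|.
\end{align*}
Put $\psi_s=\calP_s\log|g_{2s\nu}|-\log|g_{s\nu}|-s\delta\in L_1$. Iterating the inequality, we obtain
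\[
\frac1n\log|U_s|\le\frac1n\sum_{k=0}^{n-1}\calP_{2ks}\psi_s+\frac1n\calP_{2ns}\log^+|U_s|.
\]
The right side tends to $\calE_\nu\psi_s$ in $L_1$, and hence almost everywhere along a subsequence. Therefore $U_s=0$ almost everywhere on $X_s=\{\calE_\nu\psi_s<0\}$.

The set $X_s$ is invariant under translations along $\nu$. By~\eqref{eq:subh}, $U_1$ also vanishes on $X_s$ when $s<1$. Lemma~\ref{lem:diff} gives $s^{-1}\calE_\nu\psi_s\to w_\nu(g)-\delta=-\delta$ in $L_1$. Thus the measure of $X_s$ tends to $1$, and $U_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
Let $\mathbb U_N\subset\ell_2(\A_N)$ be the span of the right singular vectors with $\sigma_\ell\le N^{-2d}$. Suppose that $\dim\mathbb U_N\ge2aN^{d-1}$ along a subsequence, for some $a>0$. We construct a nonzero sequence that contradicts Lemma~\ref{lem:half}.

\smallskip\emph{Step 1: Concentration near the boundary.} For $u\in\mathbb U_N$, write $g\star u=b+e$, where $e=\mT_N(g)u$ and $b$ is supported outside $\A_N$. By~\eqref{eq:cross} and Young's inequality,
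\begin{equation}\label{eq:b}
\|\omega_N^db\|\le C\|\omega_N^{-2}u\|.
\end{equation}
Let $K=\|1/g\|_{L_1}$. Since $|\widehat u|^2\le|\A_N|\|u\|^2$, at least half of the energy of $\widehat u$ lies where $|g|\ge(2K|\A_N|)^{-1}$. Hence $\|u\|\le CN^d(\|b\|+N^{-2d}\|u\|)$, and for large $N$,
\begin{equation}\label{eq:e}
\|e\|\le N^{-2d}\|u\|\le CN^{-d}\|b\|.
\end{equation}

We have $u=(1/g)\star b+(1/g)\star e$. On $\A_N$, the last term has norm at most $K|\A_N|\|e\|\le C\|b\|$. For the other term, consider the operator
\[
\mathcal K:\ell_2(\Z^d\setminus\A_N)\to\ell_2(\A_N),\qquad \mathcal Ky=\omega_N^{-1}\big((1/g)\star(\omega_N^{-d}y)\big).
\]
It is an integral over $\T^d$ of rank-one operators. By~\eqref{eq:count}, its trace norm is at most
\[
K\,\|\omega_N^{-1}1_{\A_N}\|\,\|\omega_N^{-d}\|\le CN^{d-1}.
\]
So at most $aN^{d-1}$ of its singular values exceed $C/a$. Require $\omega_N^db$ to be orthogonal to the corresponding right singular vectors. This leaves a subspace of $\mathbb U_N$ of dimension at least $aN^{d-1}$ on which, by~\eqref{eq:b},
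\[
\|\omega_N^{-1}u\|\le M\|\omega_N^{-2}u\|,
\]
with $M$ independent of $N$. Let $\mathbb V_N$ be the image of this subspace under $u\mapsto\omega_N^{-2}u$. Every $v\in\mathbb V_N$ satisfies $\|\omega_Nv\|\le M\|v\|$. It therefore has at least $3/4$ of its energy in the layer $\{\omega_N\le L\}$, where $L=2M$.

\smallskip\emph{Step 2: Choice of a boundary point.} Let $\Pi_N$ be the orthogonal projection onto $\mathbb V_N$. Consider the measure that places the mass $N^{1-d}\Pi_N(x,x)$ at $x/N$ for each $x$ with $\omega_N(x)\le L$. Its total mass lies in $[3a/4,C]$. Along a subsequence, these measures converge weakly to a nonzero measure $m$ on $\partial\Omega$. By~\eqref{eq:count}, $m(B(p,r))\le Cr^{d-1}$ for all $p$ and $r$. Thus $m$ is absolutely continuous with respect to surface measure.

Choose a point $p$ at which $m$ has positive density, the outer normal $\nu$ is unique, and $w_\nu(g)=0$. There are only countably many rational directions. After discarding a null set, we may therefore assume that if $\nu$ is rational, then $p$ lies in the relative interior of a $(d-1)$-dimensional face.

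There exist $c_0>0$, $r_j\to0$, and $N_j$ with $R_j=r_jN_j\to\infty$ such that
\[
\sum_{x\in S_j}\Pi_{N_j}(x,x)\ge2c_0R_j^{d-1},\qquad S_j=\{x\in\A_{N_j}\cap B(N_jp,R_j):\omega_{N_j}(x)\le L\}.
\]
Also $|S_j|\le CR_j^{d-1}$. The signed distance to $\partial\Omega$ is concave and is differentiable at $p$, so its supergradients at points tending to $p$ tend to $-\nu$. Consequently, for each fixed $y$,
\begin{equation}\label{eq:flat}
\varrho_{N_j}(x+y)-\varrho_{N_j}(x)\to-\nu\cdot y\quad\text{uniformly for }x\in B(N_jp,2R_j).
\end{equation}

\smallskip\emph{Step 3: Creating a gap.} If $\nu$ is rational, let $Z_j=\emptyset$. Otherwise, for $0<\delta<1$, let
\[
Z_j=\{x\in\A_{N_j}\cap B(N_jp,2R_j):\varrho_{N_j}(x)\le\delta\}.
\]
In this case $\nu\cdot\Z^d$ is dense in $\R$, so some $y\in\Z^d$ has $2\delta<-\nu\cdot y<3\delta$. By~\eqref{eq:flat}, for large $j$ the sets $Z_j+ky$ with $0\le k\le1/\delta$ are disjoint and lie in $B(N_jp,3R_j)\cap\{\omega_{N_j}\le6\}$. Hence $|Z_j|\le C_d\delta R_j^{d-1}$. Fix $\delta$ so that $C_d\delta\le c_0$.

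Let $\Pi_j'$ project onto the vectors of $\mathbb V_{N_j}$ that vanish on $Z_j$. Then $\Pi_{N_j}-\Pi_j'$ is a projection of rank at most $|Z_j|$. It follows that some $x_j\in S_j$ satisfies $\Pi_j'(x_j,x_j)\ge c>0$. Let $v_j$ be the column of $\Pi_j'$ indexed by $x_j$, and let $u_j=\omega_{N_j}^2v_j\in\mathbb U_{N_j}$. We have $\|v_j\|\le1$, $u_j(x_j)\ge c$, and $|u_j(x_j+y)|\le(L+|y|)^2$.

\smallskip\emph{Step 4: Passage to the limit.} Along a subsequence, $\varrho_{N_j}(x_j)\to\beta$ and $u_j(x_j+\cdot)\to u\ne0$ pointwise. By~\eqref{eq:flat} and Fatou's lemma, $u$ satisfies the summability condition of Lemma~\ref{lem:half}. By dominated convergence, $(g\star u_j)(x_j+\cdot)\to g\star u$ pointwise. By~\eqref{eq:b} and~\eqref{eq:e}, $g\star u_j$ tends to zero uniformly on $\A_{N_j}$.

If $\nu$ is not rational, then $u$ is supported in $\{\nu\cdot y\le\beta-\delta\}$ and $g\star u$ is supported in $\{\nu\cdot y\ge\beta\}$. If $\nu$ is rational, then along a further subsequence the sets $\A_{N_j}-x_j$ converge to a full lattice half-space $\{\nu\cdot y\le\beta'\}$. This half-space supports $u$, and its complement supports $g\star u$. The two are separated by a gap because $\nu\cdot\Z^d$ is discrete. Both cases contradict Lemma~\ref{lem:half}, which proves~\eqref{eq:few}.

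Finally, suppose that $\sigma_{\min}\ge e^{-CN}$. Replacing each $\sigma_\ell$ by $\max(\sigma_\ell,N^{-2d})$ changes $\sum\log\sigma_\ell$ by at most $CN\,n_N(N^{-2d})=o(N^d)$. Lemma~\ref{lem:bulk} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
After a change of variables in $GL_d(\Z)$, we may take $\nu=-e_1$. After an integer translation depending on $N$,
\[
\{0,\dots,2M\}^d\subset\A_N\subset\{x_1\ge0\},\qquad M=\lfloor aN\rfloor,
\]
for some $a>0$ and all large $N$. Write $z_l=e^{i\theta_l}$ and $z'=(z_2,\dots,z_d)$. Since $g$ is Lipschitz and $1/g\in L_1$, the function $g(\cdot,z')$ is zero-free for almost every $z'$. By hypothesis, one such function $g(\cdot,z_0')$ has winding number $-k\ne0$. Since $\mT_N(\overline g)=\mT_N(g)^*$, we may assume $k>0$.

For $z'$ near $z_0'$, let $h$ be the part of the Laurent series of $\log(z_1^kg)$ with nonnegative powers of $z_1$, and put $q=e^{-h}$. Then $q$ is holomorphic and zero-free on a polydisc centered at $(0,z_0')$ whose first radius exceeds $1$. The product $gq$ contains only negative powers of $z_1$.

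Let $q_m$ be the Taylor polynomial of $q$ at $(0,z_0')$ of degree $m$ in each variable. If $J$ is a sufficiently small product of arcs around $z_0'$, then
\[
|q_m-q|\le Ce^{-cm}\ \text{ on }\T\times J,\qquad |q_m|\le C_1^m\ \text{ on }\T^d .
\]
For any fixed arc and large $M$, the first $\lceil cM\rceil$ modulated DPSS vectors of length $M$ span a space whose elements have relative energy at most $Ce^{-cM}$ outside the arc~\cite{Sl,DW}. Taking tensor products gives a space of polynomials $v(z')$, of degree less than $M$ in each variable and of dimension at least $cM^{d-1}$, such that $\|1_{J^c}v\|_{L_2}\le Ce^{-c_1M}\|v\|_{L_2}$.

Set $\widehat u=q_mv$ with $m=\lfloor\alpha M\rfloor$, where $0<\alpha<1$ is so small that $C_1^m\le e^{c_1M/2}$. Then $u$ is supported in $\A_N$, and $\|u\|\ge c\|v\|_{L_2}$. The projection onto $\{x_1\ge0\}$ acts separately for each $z'$, and it annihilates $gq$ when $z'\in J$. Therefore
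\[
\|\mT_N(g)u\|\le C\big(e^{-cm}+e^{-c_1M/2}\big)\|v\|_{L_2}.
\]
The minimax principle gives $n_N(e^{-cN})\ge cN^{d-1}$. For fixed $\eta>0$ and large $N$, it follows that
\[
\log|\det\mT_N(g)|\le\sum_\ell\log\max(\sigma_\ell,\eta)-cN^{d-1}(cN+\log\eta).
\]
Divide by $|\A_N|$, apply~\eqref{eq:AP}, and let $\eta\to0$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:confined} and~\ref{prop:smin}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:confined}]
Let $\Lambda=\|f_0\|_\infty+1$, and take $\epsilon$ so small that $\|f\|_\infty\le\Lambda$. If $|\lambda|>\Lambda$, then $f-\lambda$ has a holomorphic logarithm near $\T^d$. Thus $R_{f-\lambda}$ is constant near $0$, and $0$ is a minimizer.

For each vertex $x$ of the convex hull of the support, $R_{f_0-\lambda}(\mu)\ge\log|f_0[x]|+\mu\cdot x$~\cite{PR}. So there is an $r$ such that $R_{f_0-\lambda}(\mu)\ge R_{f_0-\lambda}(0)+1$ whenever $\|\mu\|_\infty=r$ and $|\lambda|\le\Lambda$. Fix $\rho>r$.

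If holomorphic functions converge locally uniformly to a nonzero limit, the logarithms of their moduli converge locally in $L_1$. Their Ronkin functions, being convex, then converge locally uniformly. By compactness, $R_{f-\lambda}\to R_{f_0-\lambda}$ as $\epsilon\to0$, uniformly in $\xi$, in $\|\mu\|_\infty\le r$, and in bounded $\lambda$. For small $\epsilon$, the minimum is therefore attained in $\|\mu\|_\infty<r$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smin}]
We first show that a nearly singular Toeplitz operator is close to a singular \emph{Toeplitz} operator. For intervals in $\Z$, a sharper statement is due to Rump~\cite{Ru}.

Let $u\in\ell_2(\A)$ be a unit vector with $\|\mT_\A(f-\lambda)u\|\le t$. The map $h\mapsto\mT_\A(h)u$, from impulse responses in $\ell_2(\A-\A)$ to $\ell_2(\A)$, has an adjoint that sends $v$ to the coefficients of $\widehat v\,\overline{\widehat u}$. Mahler's inequality~\cite{Ma} states that $\|v\|_1\le2^{dn}\exp\int\log|\widehat v|$. Hence
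\[
\|\widehat v\,\overline{\widehat u}\|_{L_2}\ge\exp\int\log|\widehat v\,\widehat u|\ge4^{-dn}\|v\|.
\]
The map therefore has a right inverse of norm at most $4^{dn}$. We obtain an $h$ with $\mT_\A(f-\lambda+h)u=0$ and $\max_x|h[x]|\le r:=4^{dn}t$.

It remains to bound the probability that such an $h$ exists. The determinant is a nonzero polynomial $D(a)$ in the $m\le(2n+1)^d$ coefficients indexed by $\A-\A$, and its degree is at most $|\A|$. These coefficients are independent and uniform on discs of radii at least $r_0=\epsilon e^{-\rho dn}$. For $0\le k\le m$, define
\[
F_k(a)=\max\{|D(a+h)|:\ |h_l|\le3r\text{ for }l\le k,\ h_l=0\text{ for }l>k\}.
\]
Fix all coordinates except $a_k$. Almost surely, $\log F_{k-1}$ is a subharmonic function of $a_k$ that is not identically $-\infty$ and is at most $|\A|\log^+|a_k|+O(1)$. Up to a constant, it therefore equals $\int\log\frac{|a_k-z|}{\max(1,|z|)}\,d\kappa(z)$ for a positive measure $\kappa$ of mass at most $|\A|$. This gives
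\[
\log F_k-\log F_{k-1}\le3r\int\frac{d\kappa(z)}{|a_k-z|}.
\]
Since $\mathrm E|a_k-z|^{-1}\le2/r_0$, summing over $k$ yields $\mathrm E\log(F_m/F_0)\le6m|\A|r/r_0$.

If $D(a+h)=0$ with $\|h\|_\infty\le r$, then Jensen's formula for $s\mapsto D(a+sh)$ on $|s|\le3$ gives $F_m\ge3F_0$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\zeta=\theta-i\mu$ and $G(\zeta)=f(\zeta)-\lambda$. This function is holomorphic on $\mathbb D=\{\zeta\in(\C/2\pi\Z)^d:\|\Im\zeta\|_\infty<\rho\}$. Its $m$-jet at a point is the list of its derivatives of order at most $m$. We use a standard dimension count.

\begin{lem}\label{lem:trans}
Let $\mathbb M$ be a real manifold of $k$-tuples of distinct points of $\mathbb D$. Let $\mathbb S$ be a real submanifold of the space of $k$-tuples of $m$-jets, with $\operatorname{codim}\mathbb S>\dim\mathbb M$. For each $\lambda$, almost surely there is no tuple in $\mathbb M$ at which the jets of $G$ lie in $\mathbb S$.
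\end{lem}

\begin{proof}
Condition on all coefficients outside a large cube. By Hermite interpolation, the remaining coefficients map onto the space of jets at each tuple. The pairs consisting of a tuple and a coefficient vector with jets in $\mathbb S$ thus form a manifold of smaller dimension than the coefficient space. Its projection to that space is Lebesgue null.
\end{proof}

The exceptional set of pairs $(\xi,\lambda)$ in this lemma is $\sigma$-compact, so Fubini's theorem applies to it.

\begin{lem}\label{lem:reg}
For each $\lambda$, almost surely $\nabla G\ne0$ at every zero of $G$ in $\mathbb D$, and $1/(f-\lambda)_\mu\in L_1$ for every $\|\mu\|_\infty<\rho$.
\end{lem}

\begin{proof}
The conditions $G=0$ and $\nabla G=0$ have real codimension $2d+2>\dim\mathbb D$, so Lemma~\ref{lem:trans} excludes them. Near a zero, after relabeling the coordinates, $G$ is therefore a zero-free function times $\zeta_1-\varphi(\zeta')$, with $\varphi$ holomorphic.

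Implicit differentiation expresses $\partial_2^j\varphi$ as $-\partial_2^jG/\partial_1G$ plus terms that do not involve $\partial_2^lG$ for $l\ge j$. So the conditions $G=0$ and $\partial_2^j\varphi\in\R$ for $1\le j\le2d$ also have codimension $2d+2$, and they are excluded as well.

It follows that, near any zero and for any $\mu$, the real analytic function
\begin{equation}\label{eq:H}
H(\theta';\mu)=\mu_1+\Im\varphi(\theta'-i\mu')
\end{equation}
does not vanish identically in $\theta'$. Hence $\log|H|$ is locally integrable in $\theta'$. Locally, $\int|G|^{-1}d\theta_1\le C(1+|\log|H||)$, and the compactness of $\T^d$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda$. Proposition~\ref{prop:smin} and the Borel--Cantelli lemma show that, almost surely, $\sigma_{\min}(\mT_N(f-\lambda))\ge e^{-CN}$ for all large $N$. By Fubini's theorem, for almost every $f$ this bound and the conclusion of Lemma~\ref{lem:reg} hold at almost every $\lambda$.

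For such a pair, let $\mu$ attain the infimum in~\eqref{eq:Phi}, and put $g=(f-\lambda)_\mu$. Lemma~\ref{lem:diff} gives $\nabla R_g(0)=0$, so $w_\nu(g)=0$ for every independent $\nu$. The matrix $\boldsymbol D$ in~\eqref{eq:gauge} has condition number $e^{O(N)}$, so $\sigma_{\min}(\mT_N(g))\ge e^{-C'N}$. Theorem~\ref{thm:det}(a) now gives~\eqref{eq:law}.

The eigenvalue distributions are supported in $\{|z|\le\|f\|_\infty\}$. Weak convergence of such measures implies local $L_1$ convergence of their logarithmic potentials, which are the normalized log-determinants in~\eqref{eq:law}. If $f$ is confined, every subsequential limit thus has potential $\Phi_f$ almost everywhere, and so equals $\frac1{2\pi}\Delta\Phi_f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Fix $\lambda$ and the rational normal $\nu$ of the segment. We show that the following holds almost surely: if $\mu$ is a minimizer and $g=(f-\lambda)_\mu$ has $w_\nu(g)=0$, then $\lambda\notin\Sigma(f)$. The conclusions of Lemmas~\ref{lem:trans} and~\ref{lem:reg} are invariant under $GL_2(\Z)$, so we may take $\nu=e_1$.

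By the proof of Lemma~\ref{lem:reg}, $g$ has finitely many zeros. At each zero, the local degree of $g:\T^2\to\C$ is $\pm1$ if the function $H$ in~\eqref{eq:H} changes sign, and is $0$ otherwise.

\smallskip\emph{Case 1: Some zero has nonzero degree.} List the zeros of nonzero degree as $\theta^{(1)},\dots,\theta^{(k)}$, with degrees $\iota_j=\pm1$. The winding number of $g(\cdot,t)$ is an integer-valued periodic step function of $t$. Up to a fixed sign, its jump at $t$ is the sum of the $\iota_j$ with $\theta_2^{(j)}=t$. Periodicity gives $\sum\iota_j=0$, and the mean of the step function equals $\pm\frac1{2\pi}\sum\iota_j\theta_2^{(j)}$ modulo $1$. This mean is $\partial_1R_g(0)=0$. Repeating the argument in the other coordinate, we obtain
\begin{equation}\label{eq:abel}
\sum_j\iota_j\theta^{(j)}=0\quad\text{in }\T^2 .
\end{equation}
The number $k$ is even, and $k=2$ would force the two zeros to coincide. So $k\ge4$.

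Since $w_{e_1}(g)=0$, the step function has no jumps. Hence two of these zeros have the same second coordinate. As $k\ge4$, this relation is independent of the two relations in~\eqref{eq:abel}. The tuples $(\theta^{(j)}-i\mu)_j$ satisfying all three form a manifold of dimension $2k+2-3=2k-1$. The vanishing of $G$ at these points has codimension $2k$. There are countably many choices of $k$, of the signs, and of the pair. By Lemma~\ref{lem:trans}, Case 1 almost surely does not occur.

\smallskip\emph{Case 2: Every zero has degree zero.} At each zero, $H$ then has a local extremum in $\theta'$, so $\varphi'$ is real. In other words, the complex line spanned by $\nabla G$ contains a nonzero real vector. By~\eqref{eq:H}, this vector is proportional to $\nabla_\mu H=(1,-\varphi')$.

Three such zeros with a common $\mu$ impose $9$ real conditions on a manifold of dimension $8$. Two such zeros with a common $\mu$ and proportional gradients impose $7$ conditions on a manifold of dimension $6$. Lemma~\ref{lem:trans} excludes both configurations. So there are at most two zeros, and their vectors $\nabla_\mu H$ are linearly independent.

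We can therefore move $\mu$ slightly so that each $H$ increases if it was nonnegative and decreases if it was nonpositive. This gives points $\widetilde\mu$, arbitrarily close to $\mu$, for which $(f-\lambda)_{\widetilde\mu}$ has no zeros. The winding numbers there form the integer vector $\nabla R_{f-\lambda}(\widetilde\mu)$. Since $R_{f-\lambda}$ is convex and is differentiable at its minimizer $\mu$, this vector tends to $0$ as $\widetilde\mu\to\mu$. It is thus eventually $0$, and $\lambda\notin\Sigma(f)$.

\smallskip
By Fubini's theorem, for almost every $f$ and almost every $\lambda\in\Sigma(f)$, each minimizer gives a symbol $g$ with $1/g\in L_1$ and $w_\nu(g)\ne0$. Theorem~\ref{thm:det}(b) and~\eqref{eq:gauge} give the strict inequality.

Finally, suppose that $f$ is confined and that a subsequence of the eigenvalue distributions converges to the amoeba law. By Theorem~\ref{thm:main} applied to a disc, this law has potential $\Phi_f$ almost everywhere. Along a further subsequence, \eqref{eq:law} would then hold at almost every $\lambda$. This contradicts the strict inequality when $\Sigma(f)$ has positive area.
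\end{proof}

\end{document}
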